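\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mQ}{\mathbb{Q}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mS}{\mathbb{S}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\tr}{\mathsf{t}}
\DeclareMathOperator{\inv}{inv}
\DeclareMathOperator{\spec}{spec}
\newcommand{\ess}{\spec_{\rm e}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title[Attainment of the gap-metric and the stability margin]
{Attainment of the gap-metric and of the optimal stability margin can
depend on the arithmetic of the delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\calA_+$ be the algebra of Laplace transforms of complex Borel
measures on $[0,+\infty)$ with no singular non-atomic part. For
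stabilizable plants over $\calA_+$ with one input and one output, the
$\nu$-metric $d_\nu$ and the gap-metric $d_g$ are given by two similar
infima. We ask whether the infimum for $d_g$ is attained over $\calA_+$
when $d_\nu<d_g<1$, and whether some controller over $\calA_+$ attains
the optimal stability margin. In both problems the answer is yes if the
square of the optimal value is isolated in the spectrum of an associated
self-adjoint operator. For plants built from pure delays, this condition
is also necessary. We give an explicit family of plants with delays
$\alpha$ and $1-\alpha$ whose $\nu$-distance to $e^{-s}$ is constant,
while their gap to $e^{-s}$ is a strictly decreasing pure jump function
of $\alpha$, and is attained if and only if $\alpha$ is rational.
\end{abstract}

\maketitle

\section{Introduction}

We begin with the problem of {\em robust stabilization}. A plant $p$ and
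a controller $c$ are fractions over a ring $R$ of stable transfer
functions, and $c$ {\em stabilizes} $p$ if
$$
H(p,c):=\begin{bmatrix}p\\1\end{bmatrix}(1-cp)^{-1}
\begin{bmatrix}-c&1\end{bmatrix}
$$
has its entries in $R$. As no model is exact, $c$ should stabilize the
plants near $p$ too. It does stabilize those whose distance to $p$ is
less than the {\em stability margin} $\mu_{p,c}=\|H(p,c)\|_\infty^{-1}$,
where distance is measured either in the gap-metric $d_g$ or in
Vinnicombe's $\nu$-metric $d_\nu$ \cite{GeoSmi,Vin}.

In this article $R$ is the algebra $\calA_+$ of the abstract, which
contains all the delays $e^{-s\tau}$, $\tau\geq0$. All plants have one
input and one output, and $\mS(\calA_+)$ is the set of the stabilizable
ones. Ball and Sasane \cite{BalSas} defined $d_\nu$ on $\mS(\calA_+)$,
and Sasane \cite{Sas} proved that $d_\nu$ and $d_g$ induce the same
topology there. His proof rests on the parallel formulae
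\begin{equation}\label{eq_formulae}
d_\nu(p_1,p_2)=\!\!\inf_{\substack{q\in\inv\calA\\W(q)=(0,0)}}\!\!
\|G_1-G_2q\|_\infty,\quad
d_g(p_1,p_2)=\!\inf_{q\in\inv\calA_+}\!\|G_1-G_2q\|_\infty,
\end{equation}
the second of which refines a formula of Georgiou \cite{Geo}. Here $G_j$
is the column of normalized coprime factors of $p_j$; the remaining
notation is explained in Section~\ref{sec_metrics}.

If $d_\nu(p_1,p_2)<1$, the first infimum is attained at $q=G_2^*G_1$. It
is natural to ask whether the second one is attained too. The same
question arises for $\mu_{\rm opt}(p):=\sup_c\mu_{p,c}$, the constant
which compares the two metrics in \cite{Sas}. So we consider two problems.
\begin{itemize}
\item[(G)] Given $p_1,p_2\in\mS(\calA_+)$ with
$d_\nu(p_1,p_2)<d_g(p_1,p_2)<1$, find $q\in\inv\calA_+$ such that
$\|G_1-G_2q\|_\infty=d_g(p_1,p_2)$.
\item[(M)] Given $p\in\mS(\calA_+)$, find an {\em optimal controller},
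that is, a $c$ which stabilizes $p$ over $\calA_+$ and has
$\mu_{p,c}=\mu_{\rm opt}(p)$. (We admit $c=\infty$; see
Subsection~\ref{sub_controllers}.)
\end{itemize}
Over $H^\infty$ the corresponding optima are attained by weak-$*$
compactness, but this says nothing about $\calA_+$. To each problem we
attach a self-adjoint operator $A$ and an end point $a$ of its spectrum:
$$
\begin{array}{lll}
\text{for (G):}&A=P_{\calG_1}(I-P_{\calG_2})P_{\calG_1},&a=d_g(p_1,p_2)^2,\\[2pt]
\text{for (M):}&A=T_nT_n^*+T_dT_d^*,&a=\mu_{\rm opt}(p)^2.
\end{array}
$$
Here $P_{\calG_j}$ projects onto the graph of $p_j$, and $p=nd^{-1}$ is a
normalized coprime factorization. A plant is {\em atomic} if $n,d$ can be
chosen to be absolutely convergent series of delays. Our main result is
the following.

\begin{theorem}\label{thm_main}
For each of the problems {\rm(G)} and {\rm(M)}, the following hold.
\begin{enumerate}
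\item If $a$ is an isolated point of the spectrum of $A$, then there is
exactly one solution.
\item If $a$ is an accumulation point of the essential spectrum of $A$,
then there is no solution. This remains so if $q$, respectively the
entries of $H(p,c)$, are allowed to be Laplace transforms of arbitrary
complex Borel measures on $[0,+\infty)$.
\item If the plants are atomic, then there is a solution if and only if
$a$ is an isolated point of the spectrum of $A$.
\end{enumerate}
\end{theorem}

Both alternatives occur with just two delays, and the two metrics can
then behave very differently. For $0<\alpha<1$, put $z_1=e^{-\alpha s}$,
$z_2=e^{-(1-\alpha)s}$, $z=z_1z_2=e^{-s}$, and
\begin{equation}\label{eq_example}
\theta=\frac{4z-z_1-1}{4-z_2-z},\qquad
\eta=\frac{4z^2-zz_1-z_1-1}{4-z_2-zz_2-z^2},\qquad
p_\alpha=z\,\frac{\theta+\eta}{\theta-\eta}.
\end{equation}

\begin{theorem}\label{thm_stair}
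Each $p_\alpha$ is an atomic plant in $\mS(\calA_+)$, and the following
hold with $\delta(\alpha):=d_g(p_\alpha,e^{-s})$.
\begin{enumerate}
\item $d_\nu(p_\alpha,e^{-s})=1/\sqrt2<\delta(\alpha)<1$ for all
$\alpha\in(0,1)$.
\item $\delta$ is strictly decreasing, it is discontinuous exactly at the
rational points, and for $0<\alpha<\alpha'<1$,
$$
\delta(\alpha)-\delta(\alpha')=\sum_{r\in\mQ\cap(\alpha,\alpha']}
\big(\delta(r-)-\delta(r)\big).
$$
\item Problem {\rm(G)} for the pair $(p_\alpha,e^{-s})$ has a solution if
and only if $\alpha\in\mQ$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm_margin}$\;$
\begin{enumerate}
\item For $\tau>0$, $\tau\neq1$, the plant
$$
p=\frac{2e^{-s}-1}{2-e^{-s}}\cdot\frac{2-e^{-\tau s}}{2e^{-\tau s}-1}
$$
belongs to $\mS(\calA_+)$, and it has an optimal controller if and only
if $\tau\in\mQ$.
\item Every atomic plant is a limit, in the gap topology, of atomic
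plants with no optimal controller.
\item The plants with an optimal controller are dense in $\mS(\calA_+)$.
\end{enumerate}
\end{theorem}

Both problems reduce to the Nehari problem for a symbol in $\calA$. Its
{\em suboptimal} version was solved by Rodman, Spitkovsky and Woerdeman
\cite{RSW} for almost periodic symbols, and in the present generality by
Mikkola \cite{Mik}. At the optimal level, Adamjan, Arov and Krein
\cite{AAK} showed that best approximation preserves the Wiener algebra of
the circle; see \cite[Chapter~7]{Pel} for the subsequent theory. That
result covers commensurate delays, and it uses the compactness of the
Hankel operator on the circle. We know of no earlier criterion at the
optimal level for incommensurate delays. A related phenomenon, found by
Karlovich and Spitkovsky, is that almost periodic matrix functions need
not be factorable \cite{BKS}.

The $H^\infty$ norm of a delay system is known to be discontinuous in the
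delays \cite{GumMic}. However, by Kronecker's theorem, the supremum norm
of a fixed continuous function of $(z_1,z_2)$ is the same for all
irrational $\alpha$. The function $\delta$ behaves instead like the
spectrum of a Sturmian Hamiltonian. Bellissard, Iochum and Testard
\cite{BIT} proved that this spectrum is continuous exactly at irrational
frequencies; see \cite{BBT,BBL} for the structure of its jumps and bands.
We borrow from that subject the use of Farey fractions, of the trace
invariant and of trace bounds \cite{BIST}. Our operator is not a
Schr\"odinger operator, and we prove what we need directly.

The article is arranged in the following way.
\begin{enumerate}
\item Section~\ref{sec_metrics} contains the definitions and the known
results that we use.
\item In Section~\ref{sec_best} we study best approximation over
$\calA_+$. The key result is Proposition~\ref{prop_best}.
\item In Section~\ref{sec_norm} we study the operator norm which
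determines $\delta(\alpha)$.
\item In Section~\ref{sec_proofs} we prove the three theorems, and list
the cases which remain open.
\end{enumerate}

\section{Notation index}

The table shows where the recurring symbols are introduced.

\medskip
\begin{center}
\begin{tabular}{|c||l|}\hline
Notation&Place\\ \hline\hline
$\calA$, $\calA_+$, $AP$, $C_0$, $F_{AP}$, $e_\tau$, $w$, $W$
 &Subsection~\ref{sub_algebras}\\ \hline
$T_\varphi$, $H_\varphi$, $\Gamma_\varphi$, $\spec$, $\ess$
 &Subsection~\ref{sub_operators}\\ \hline
$\mS(\calA_+)$, $G$, $\widetilde G$, $P_\calG$, $d_\nu$, $d_g$
 &Subsection~\ref{sub_plants}\\ \hline
$S_\tau$, $\Theta_\alpha$, $\Lambda$&Section~\ref{sec_norm}\\ \hline
$\omega_k$, $Q_i$, $F_B$&Subsection~\ref{sub_recursion}\\ \hline
$r\oplus r'$, $B_r$, $F_r$, $\tr_r$, $\Omega$
 &Subsection~\ref{sub_traces}\\ \hline
\end{tabular}
\end{center}

\section{The two metrics and the stability margin}\label{sec_metrics}

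For the facts in Subsections~\ref{sub_algebras} and \ref{sub_plants}, see
\cite{BalSas,Sas}.

\subsection{The algebras}\label{sub_algebras}
The Banach algebra $\calA$ consists of the functions
$$
F(iy)=\widehat{f_a}(iy)+\sum_kf_ke^{-iyt_k}\qquad(y\in\mR),
$$
where the $t_k$ are distinct real numbers and
$\|F\|_\calA:=\|f_a\|_{L^1(\mR)}+\sum_k|f_k|<\infty$. We have
$\calA_+=\calA\cap H^\infty$, all Hardy spaces being those of the right
half plane. We write $e_\tau(s)=e^{-s\tau}$ and
$F_{AP}=\sum_kf_ke_{t_k}$, and call $F$ {\em atomic} if $F=F_{AP}$. The
map $F\mapsto F_{AP}$ is a homomorphism which preserves $\calA_+$ and
commutes with conjugation. The group $\inv\calA$ of invertible elements
consists of the $F\in\calA$ with $\inf|F|>0$.

By $AP$ we denote the uniformly almost periodic functions on $i\mR$, and
by $C_0$ the continuous functions vanishing at infinity. The average
winding number of $v\in\inv AP$ is
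$w(v)=\lim_{y\to\infty}(\arg v(iy)-\arg v(-iy))/(2y)$, so that
$w(e_\tau)=-\tau$. For $F\in\inv\calA$, the index $W(F)\in\mR\times\mZ$
is the pair formed by $w(F_{AP})$ and the winding number of $F/F_{AP}$.
It is a homotopy invariant homomorphism, and $W(\overline F)=-W(F)$. An
element $F$ of $\calA_+\cap\inv\calA$ is in $\inv\calA_+$ if and only if
$W(F)=(0,0)$.

\subsection{Toeplitz and Hankel operators}\label{sub_operators}
Let $\Pi$ be the orthogonal projection of $L^2(i\mR)$ onto $H^2$. For
$\varphi\in L^\infty$ and $x\in H^2$, put $T_\varphi x=\Pi(\varphi x)$
and $H_\varphi x=(I-\Pi)(\varphi x)$, and let
$$
\Gamma_\varphi:=H_\varphi^*H_\varphi=T_{|\varphi|^2}-T_\varphi^*T_\varphi.
$$
When convenient, we identify $H^2$ with $L^2(0,\infty)$ by the Laplace
transform. The spectrum and the essential spectrum are denoted by $\spec$
and $\ess$. A {\em best approximant} of $\varphi$ is a $q\in H^\infty$
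minimizing $\|\varphi-q\|_\infty$. We will use the following results.

\begin{itemize}
\item[(K1)] (Nehari; Adamjan, Arov and Krein; Hartman
\cite[Chapter~1]{Pel}.) A best approximant $q$ exists, and
$\|\varphi-q\|_\infty=\|H_\varphi\|$. If $\|H_\varphi\|^2$ is an
eigenvalue of $\Gamma_\varphi$, then $q$ is unique and $|\varphi-q|$ is
constant. If $\varphi\in C_0$, then $H_\varphi$ is compact.
\item[(K2)] (Coburn \cite[Chapter~3]{Pel}.) If $\varphi\neq0$, then
$T_\varphi$ or $T_\varphi^*$ is one-to-one.
\item[(K3)] (Gohberg and Feldman; Coburn and Douglas; see \cite{BKS}.) If
$v\in\inv AP$ and $w(v)=0$, then $T_v$ is invertible, and $T_u$ is
Fredholm for every $u\in v+C_0$ without zeros. Consequently, for any
$v\in\inv AP$, the operator $T_v$ is left invertible if $w(v)\leq0$ and
onto if $w(v)\geq0$.
\item[(K4)] (\cite[Section~5.2]{Mik}; see \cite{BKS} for the atomic
case.) If $\Phi=\Phi^*\in\calA^{m\times m}$ and $T_\Phi$ is invertible,
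then $\Phi=V^*JV$, where $V$ is invertible in $\calA_+^{m\times m}$ and
$J$ is a constant diagonal matrix with diagonal entries $\pm1$. If $\Phi$
is atomic, $V$ may be replaced by $V_{AP}$.
\end{itemize}

\subsection{Plants}\label{sub_plants}
The set $\mS(\calA_+)$ consists of the fractions $p=nd^{-1}$ such that
$n,d\in\calA_+$ generate the unit ideal and $|n|^2+|d|^2=1$ on $i\mR$. Put
$$
G=\begin{bmatrix}n\\d\end{bmatrix},\qquad
\widetilde G=\begin{bmatrix}-d&n\end{bmatrix}.
$$
The matrix $[\,G\;\;\widetilde G^*]$ is unitary on $i\mR$. The operator
$T_G$ is an isometry onto the graph $\calG=GH^2$, and the projection onto
$\calG$ is $P_\calG=T_GT_G^*$.

For two plants, let $f=G_2^*G_1$ and $g=\widetilde G_2G_1$, so that
$|f|^2+|g|^2=1$. Then $d_\nu(p_1,p_2)=\|g\|_\infty$ if $f\in\inv\calA$
and $W(f)=(0,0)$, and $d_\nu(p_1,p_2)=1$ otherwise. The gap
$d_g(p_1,p_2)=\|P_{\calG_1}-P_{\calG_2}\|$ is the larger of the directed
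gaps $\|(I-P_{\calG_2})P_{\calG_1}\|$ and
$\|(I-P_{\calG_1})P_{\calG_2}\|$. These are equal if $d_g(p_1,p_2)<1$.
Since $T_{G_2}^*T_{G_1}=T_f$, we have
\begin{equation}\label{eq_angle}
T_{G_1}^*(I-P_{\calG_2})T_{G_1}=I-T_f^*T_f=T_{|g|^2}+\Gamma_f.
\end{equation}

\subsection{Controllers}\label{sub_controllers}
The stabilizing controllers of $p$ are the fractions $c=xy^{-1}$ for
which the row $X=[\,-x\;\;y\,]\in\calA_+^{1\times2}$ satisfies $XG=1$.
Indeed, for such a row $H(p,c)=GX$. Conversely, $X$ is recovered as
$X_0H(p,c)$, where $X_0$ is any left inverse of $G$ over $\calA_+$. In
particular, $\mu_{p,c}=\|X\|_\infty^{-1}$. We admit a row with $y=0$ as
the controller $c=\infty$. This does not change $\mu_{\rm opt}(p)$,
because the second entry of $X+\epsilon\widetilde G$ is then nonzero for
all $\epsilon\neq0$.

\section{Best approximation over $\calA_+$}\label{sec_best}

In this section we study when a best approximant of $\varphi\in\calA$
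belongs to $\calA_+$. Write $(U_yx)(s)=x(s+iy)$. The {\em hull} of
$\psi\in AP$ is the uniform closure of $\{U_y\psi:y\in\mR\}$, and it is
compact.

\begin{lemma}\label{lem_spec}
If $\psi\in AP$, then
$\spec\Gamma_\chi=\spec\Gamma_\psi=\ess\Gamma_\psi$ for all $\chi$ in the
hull of $\psi$. If $\varphi\in\calA$, then
$\ess\Gamma_\varphi=\spec\Gamma_{\varphi_{AP}}$.
\end{lemma}
\begin{proof}
We have $\Gamma_{U_y\psi}=U_y\Gamma_\psi U_y^*$, and the spectrum of a
self-adjoint operator is norm continuous. This gives the first equality.
Choose $y_k\to\infty$ with $U_{y_k}\psi\to\psi$ uniformly. If $x$ is a
unit eigenvector of $\Gamma_\psi$, then the $U_{y_k}x$ are approximate
eigenvectors which tend weakly to $0$. So every eigenvalue lies in
$\ess\Gamma_\psi$, and the second equality follows. The last claim holds
because $H_\varphi-H_{\varphi_{AP}}$ is compact.
\end{proof}

The next lemma is an almost periodic counterpart of Poreda's theorem
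\cite{Por}. The use of an outer function in its proof is familiar from
the Logvinenko--Sereda theorem \cite{HavJor}.

\begin{lemma}\label{lem_poreda}
If $v\in AP$ and $\|v\|_\infty=\|H_v\|=1$, then $|v|\equiv1$, and $1$ is
an isolated point of $\spec\Gamma_v$.
\end{lemma}
\begin{proof}
Suppose that $b:=1-|v|^2$ is not identically zero. As $b$ is nonnegative
and almost periodic, its Poisson integral is at least some $\gamma>0$ on
the line $\mathrm{Re}\,s=1$. Let $h$ be the outer function with $|h|=e^b$
on $i\mR$. Choose unit vectors $x_k\in H^2$ with $\|H_vx_k\|\to1$. Then
$\langle bx_k,x_k\rangle\leq1-\|H_vx_k\|^2\to0$. For each positive
integer $m$,
$$
e^{2m\gamma}\|x_k(1+\cdot)\|^2\leq\|h^mx_k\|^2
\leq1+e^{2m}\langle bx_k,x_k\rangle\longrightarrow1\qquad(k\to\infty).
$$
Hence $\|x_k(1+\cdot)\|\to0$. In the time domain, this implies that
$x_k\to0$ in $L^2(0,\tau)$ for every $\tau$. Thus $H_{v_0}x_k\to0$ for
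every trigonometric polynomial $v_0$, and by approximation
$H_vx_k\to0$. This is a contradiction.

So $|v|\equiv1$ and $\Gamma_v=I-T_v^*T_v$. By (K3), $T_v$ has closed
range, and therefore $1$ is isolated in $\spec\Gamma_v$.
\end{proof}

We now turn to unimodular functions in $\calA+H^\infty$. The following is
a form of the linear fractional parametrization of Adamjan, Arov and
Krein.

\begin{lemma}\label{lem_structure}
Let $u\in\calA+H^\infty$ satisfy $|u|=1$ a.e. and $\|H_u\|<1$. Then there
are inner functions $\theta_1,\theta_2$ and an
$h\in\theta_1\calA_++\theta_2\calA_+$, invertible in $H^\infty$, such
that $u=\theta_1\theta_2\overline h/h$.
\end{lemma}
\begin{proof}
Write $u=\varphi-q$ with $\varphi\in\calA$ and $q\in H^\infty$, and put
$$
\Phi=\begin{bmatrix}1&\varphi\\ \overline\varphi&|\varphi|^2-1\end{bmatrix}.
$$
The Schur complement of the first entry of $T_\Phi$ is
$\Gamma_\varphi-I$, and so $T_\Phi$ is invertible. As $\det\Phi=-1$, (K4)
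gives $\Phi=V^*JV$ with $J=\mathrm{diag}(1,-1)$. The function $\det V$ is
unimodular and invertible in $H^\infty$, hence constant. We may take
$\det V=1$. Define $k_1,k_2\in H^\infty$ by
$[\,k_1\;\;k_2\,]^\top=V[\,-q\;\;1\,]^\top$. Then
$$
V^\top\begin{bmatrix}k_2\\-k_1\end{bmatrix}=\begin{bmatrix}1\\q\end{bmatrix},
\qquad
V^*\begin{bmatrix}k_1\\-k_2\end{bmatrix}
=\Phi\begin{bmatrix}-q\\1\end{bmatrix}
=u\begin{bmatrix}1\\ \overline q\end{bmatrix},
$$
where the last equality uses $|u|=1$. Comparing the second identity with
the conjugate of the first, we get $k_1=u\overline{k_2}$. So
$|k_1|=|k_2|$ on $i\mR$, and this modulus is bounded below because
$V_{11}k_2-V_{21}k_1=1$. Thus $k_j=\theta_j/h$, with $\theta_j$ inner and
$h$ invertible in $H^\infty$. Finally,
$h=V_{11}\theta_2-V_{21}\theta_1$ and
$u=k_1/\overline{k_2}=\theta_1\theta_2\overline h/h$.
\end{proof}

\begin{lemma}\label{lem_regular}
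Let $u\in\calA+H^\infty$ satisfy $|u|=1$ a.e.
\begin{enumerate}
\item If $T_u$ is Fredholm, then $u\in\calA$.
\item If $T_u$ is onto, then $u$ is uniformly continuous.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) After multiplying $u$ by a power of
$(s-1)/(s+1)\in\calA_+\cap\inv\calA$, we may assume that the index of
$T_u$ is at most $0$. By (K2), $T_u$ is then bounded below, that is,
$\|H_u\|<1$. Lemma~\ref{lem_structure} gives
$T_u=T_{\overline h}T_{\theta_1\theta_2}T_{1/h}$. So
$T_{\theta_1\theta_2}$ is Fredholm, and $\theta_1,\theta_2$ are finite
Blaschke products. Hence $h\in\inv\calA$ and $u\in\calA$.

(2) For $\varphi\in\calA$, the norm of $H_{\varphi e_\tau}$ is at most
the variation of the underlying measure on $(-\infty,-\tau)$. So we can
choose $\tau>0$ with $\|H_{ue_\tau}\|<1$, and write
$ue_\tau=\theta_1\theta_2\overline h/h$ as in Lemma~\ref{lem_structure}.
The Toeplitz operator with symbol $u_0:=\theta_1\theta_2\overline{e_\tau}$
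is onto, and therefore $\|H_{\overline{u_0}}\|<1$. By (K1) there is a
$k\in H^\infty$ with $\|e_\tau-\theta_1\theta_2k\|_\infty<1$. This bound
persists in the half plane, and so $|\theta_1|$ and $|\theta_2|$ are
bounded below on a strip $0<\mathrm{Re}\,s<\epsilon$. By reflection
\cite[Section~II.6]{Gar}, they extend to bounded holomorphic functions on
$|\mathrm{Re}\,s|<\epsilon$. Thus $\theta_1,\theta_2$ are Lipschitz on
$i\mR$, and $h$ and $u$ are uniformly continuous.
\end{proof}

\begin{proposition}\label{prop_best}
Let $\varphi\in\calA$.
\begin{enumerate}
\item If $\|H_\varphi\|^2$ is an isolated point of $\spec\Gamma_\varphi$,
then the best approximant of $\varphi$ is unique and belongs to $\calA_+$.
\item If $\|H_\varphi\|^2$ is an accumulation point of
$\ess\Gamma_\varphi$, then no best approximant of $\varphi$ is the
Laplace transform of a complex Borel measure on $[0,+\infty)$.
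\end{enumerate}
If $\varphi$ is atomic, then one of these two cases occurs.
\end{proposition}
\begin{proof}
The last claim follows from Lemma~\ref{lem_spec}. If $H_\varphi=0$, then
$\varphi\in\calA_+$. So we assume that $\|H_\varphi\|=1$, and put
$\psi=\varphi_{AP}$.

(1) By (K1), the best approximant $q$ is unique, and $u=\varphi-q$ is
unimodular. It is enough to show that $u\in\calA$. Since
$T_u^*T_u=I-\Gamma_\varphi$, the operator $T_u$ has closed range and a
nonzero kernel. By (K2) it is onto.

\smallskip\noindent
$\underline{1}^\circ$ If the eigenvalue $1$ of $\Gamma_\varphi$ has
finite multiplicity, then $T_u$ is Fredholm, and
Lemma~\ref{lem_regular}(1) applies.

\smallskip\noindent
$\underline{2}^\circ$ Suppose that the multiplicity is infinite. By
Lemma~\ref{lem_spec}, for every $\chi$ in the hull of $\psi$, the number
$1$ is the largest point of $\spec\Gamma_\chi$, and it is isolated. So
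there is exactly one $u_\chi\in\chi+H^\infty$ with
$\|u_\chi\|_\infty\leq1$. Let $v=u_\psi$. As above, $v$ is unimodular and
$T_v$ is onto. By Lemma~\ref{lem_regular}(2), $u$ and $v$ are uniformly
continuous.

Let $U_{y_k}\psi\to\chi$ uniformly. By the Arzel\`a--Ascoli theorem,
every subsequence of $(U_{y_k}v)$ has a locally uniformly convergent
subsequence. The limit is unimodular, and it lies in $\chi+H^\infty$
because $H^\infty$ is weak-$*$ closed. So the limit is $u_\chi$. If
$|y_k|\to\infty$, then $U_{y_k}\varphi\to\chi$ locally uniformly, and the
same reasoning applies to $(U_{y_k}u)$. Thus $u_\chi$ is continuous, and
$$
v(iy_k)\to u_\chi(0),\qquad\text{and}\qquad
u(iy_k)\to u_\chi(0)\ \text{ if }|y_k|\to\infty.
$$
As the translates of $\psi$ are dense in the hull, the first relation
shows that $\chi\mapsto u_\chi(0)$ is continuous on the hull. Its value
at $U_y\psi$ is $v(iy)$, and so $v\in AP$. The two relations and the
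compactness of the hull now give $u-v\in C_0$.

Let $\tau=w(v)$. As $T_v$ is not one-to-one, (K3) gives $\tau>0$. Hence
$ue_\tau\in\calA+H^\infty$. Again by (K3), $T_{ue_\tau}$ is Fredholm.
Lemma~\ref{lem_regular}(1) yields $ue_\tau\in\calA$, and so $u\in\calA$.

\smallskip
(2) Suppose that a best approximant $q$ is the transform of a measure.
Then $u=\varphi-q$ is the Fourier transform of a measure on $\mR$. Let
$v\in AP$ be the transform of its atomic part. By Wiener's lemma,
$|u-v|^2$ has mean zero. For each $\epsilon>0$, the set where
$|v|>\|v\|_\infty-\epsilon$ has positive lower density. Hence
$\|v\|_\infty\leq\|u\|_\infty=1$. On the other hand $H_v=H_\psi$, and so
$1$ is an accumulation point of $\spec\Gamma_v$ by Lemma~\ref{lem_spec}.
This contradicts Lemma~\ref{lem_poreda}.
\end{proof}

\begin{proposition}\label{prop_generic}
Let $\mathcal E$ be the set of those $\varphi\in\calA$ which have a best
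approximant in $\calA_+$.
\begin{enumerate}
\item $\mathcal E$ is dense in $\calA$. In particular,
$\inf_{q\in\calA_+}\|\varphi-q\|_\infty=\|H_\varphi\|$ for every
$\varphi\in\calA$.
\item The atomic elements of $\mathcal E$ form a meagre subset of the
Banach space of all atomic elements of $\calA$.
\end{enumerate}
\end{proposition}

The distance formula in (1) is known \cite{Mik}, but here it comes at no
extra cost.

\begin{proof}
(1) We may assume that $H_\varphi\neq0$. For $\epsilon>0$, put
$\varphi_k=(1+\epsilon\frac{k}{s+k})\varphi$. Then
$\|\varphi_k-\varphi\|_\calA\leq\epsilon\|\varphi\|_\calA$, the operator
$H_{\varphi_k}-H_\varphi$ is compact, and
$H_{\varphi_k}\to(1+\epsilon)H_\varphi$ strongly as $k\to\infty$. So for
large $k$ the norm of $H_{\varphi_k}$ exceeds its essential norm, and
$\varphi_k\in\mathcal E$ by Proposition~\ref{prop_best}. The distance
formula holds on $\mathcal E$, and both of its sides are continuous.

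(2) Let $\mathcal E_k$ be the closed set of atomic $\varphi$ such that
$\|H_\varphi\|\geq1/k$ and the spectrum of
$\Gamma_\varphi/\|H_\varphi\|^2$ misses $(1-1/k,1)$. The atomic $\varphi$
with $H_\varphi=0$ form a proper closed subspace. So by
Proposition~\ref{prop_best}, it suffices to show that each
$\mathcal E_k$ has empty interior.

Suppose that $\varphi$ is an interior point. Its best approximant
$q\in\calA_+$ is atomic, since $q_{AP}$ is a best approximant too. Write
$\varphi-q=\|H_\varphi\|u$. Then $u$ is atomic and unimodular,
$\tau:=w(u)>0$, and $T_{ue_\tau}$ is invertible. When
Lemma~\ref{lem_structure} is applied to $ue_\tau$, the inner functions
are therefore constant. Absorbing them into $h$ and passing to atomic
parts, we get $ue_\tau=\overline h/h$ with an atomic $h\in\inv\calA_+$.
Hence
$$
E:=\ker(I-\Gamma_u)=\ker T_u=h\cdot\widehat{L^2(0,\tau)}.
$$
Let $b=|h|^{-2}\,\mathrm{Re}\,e_{\tau/2}$, and let
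$\Gamma(\epsilon)=\Gamma_{u(1+\epsilon b)}$ for small real $\epsilon$.
For a unit vector $x\in E$ we have $H_ux=ux$, and so
$$
\langle\Gamma(\epsilon)x,x\rangle=1+2\epsilon\langle bx,x\rangle+O(\epsilon^2).
$$
As $\varphi$ is an interior point of $\mathcal E_k$, the number
$\|\Gamma(\epsilon)\|=1+O(\epsilon)$ is separated from the rest of
$\spec\Gamma(\epsilon)$, uniformly in $\epsilon$. So $x$ is within
$O(\epsilon)$ of the corresponding eigenspace, and
$\langle\Gamma(\epsilon)x,x\rangle=\|\Gamma(\epsilon)\|+O(\epsilon^2)$.
It follows that $\langle bx,x\rangle$ is constant on the unit sphere of
$E$. But for $x=hx'$ it equals
$\mathrm{Re}\langle e_{\tau/2}x',x'\rangle$, which takes both signs on
$\widehat{L^2(0,\tau)}$.
\end{proof}

\section{A norm depending on two delays}\label{sec_norm}

Let $S_\tau$ be the delay on $L^2(0,1)$, given by
$(S_\tau y)(t)=y(t-\tau)$ for $t\geq\tau$ and $(S_\tau y)(t)=0$
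otherwise. For $0<\alpha<1$, put
$$
\Theta_\alpha=(I+S_\alpha)(4I-S_{1-\alpha})^{-1},\qquad
\Lambda(\alpha)=16\|\Theta_\alpha\|^2.
$$
The delays are nilpotent contractions, and so
$1\leq\Lambda(\alpha)\leq64/9$. The aim of this section is the following
result.

\begin{proposition}\label{prop_stair}
The function $\Lambda$ is strictly decreasing and right continuous on
$(0,1)$. It is discontinuous exactly at the rational points, and its
range has Lebesgue measure zero.
\end{proposition}

\subsection{A recursion}\label{sub_recursion}
For $t\in\mR$ and $k\in\mZ$, let
\begin{equation}\label{eq_word}
\omega_k(t)=\lfloor t+(k+1)\alpha\rfloor-\lfloor t+k\alpha\rfloor\in\{0,1\}.
\end{equation}
A {\em word of slope} $\alpha$ is a finite block of consecutive terms of
one of these sequences. Unless stated otherwise, $\lambda$ is a parameter
in $(0,16]$. Put
$$
Q_0(y,y')=(\lambda-2)y^2-2yy',\qquad Q_1(y,y')=\lambda(y-y'/4)^2-y^2.
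$$
For a real $y\in L^2(0,1)$, extended with period $1$, expansion of the
squares gives
\begin{equation}\label{eq_form}
\frac\lambda{16}\|(4I-S_{1-\alpha})y\|^2-\|(I+S_\alpha)y\|^2
=\int_0^1Q_{\omega_0(t)}\big(y(t),y(t+\alpha)\big)\,dt.
\end{equation}
This is nonnegative for all $y$ if and only if
$\lambda\geq\Lambda(\alpha)$. Define
$F_0,F_1:(-\infty,\infty]\to(0,\infty]$ by
$$
F_0(x)=1+\frac1{\lambda-1-x}\ \ (x<\lambda-1),\qquad
F_1(x)=1+\frac{\lambda x}{16(\lambda-x)}\ \ (x<\lambda),
$$
and by $F_i(x)=\infty$ for all other $x$. These maps are jointly
continuous in $(x,\lambda)$ and nondecreasing in $x$. They are strictly
increasing in $x$ where they are finite. Completing the square, we see
that for $x\in\mR$,
\begin{equation}\label{eq_riccati}
\inf_{y\in\mR}\big((1-x)y^2+Q_i(y,y')\big)=(1-F_i(x))\,y'^2,
\end{equation}
provided that $y'\neq0$ or $F_i(x)<\infty$. For a word $B=i_1\dots i_N$,
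put $F_B=F_{i_N}\circ\dots\circ F_{i_1}$. By monotonicity and positivity,
if $F_B(0)<\infty$, then the same holds for every subword of $B$.

\begin{lemma}\label{lem_recursion}
We have $\lambda\geq\Lambda(\alpha)$ if and only if $F_B(0)<\infty$ for
every word $B$ of slope $\alpha$.
\end{lemma}
\begin{proof}
(If) Every word of slope $\alpha$ can be prolonged to the right, and so
all the numbers $F_B(0)$ are less than $\lambda$. Hence the increasing
limit $x(t)=\lim_NF_{\omega_{-N}(t)\dots\omega_{-1}(t)}(0)$ is a bounded
measurable function of period $1$. It satisfies
$x(t+\alpha)=F_{\omega_0(t)}(x(t))$. By \eqref{eq_riccati}, the integrand
in \eqref{eq_form} is at least
$$
(1-x(t+\alpha))\,y(t+\alpha)^2-(1-x(t))\,y(t)^2,
$$
which has integral zero.

(Only if) Suppose that $B=\omega_0(t_0)\dots\omega_{N-1}(t_0)$ is a
shortest word of slope $\alpha$ with $F_B(0)=\infty$. Fix $y_N=1$, and
minimize successively over $y_0,\dots,y_{N-1}$. By \eqref{eq_riccati},
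the expression $y_0^2+\sum_{k=0}^{N-1}Q_{\omega_k(t_0)}(y_k,y_{k+1})$ is
unbounded below. Put $y_k=0$ for $k<0$ and for $k>N$. Since
$Q_i(0,y_0)\leq y_0^2$, we can arrange that
$$
\Sigma:=\sum_{k\in\mZ}Q_{\omega_k(t_0)}(y_k,y_{k+1})<0.
$$
The functions $\omega_{-1},\dots,\omega_N$ are constant on an interval
$[t_0,t_0+\epsilon)$ with $0<\epsilon<1$. Let $\chi$ be the indicator
function of $[t_0,t_0+\epsilon)+\mZ$, and put
$y(t)=\big(\sum_ky_k^2\,\chi(t-k\alpha)\big)^{1/2}$. By the
Cauchy--Schwarz inequality,
$$
y(t)y(t+\alpha)\geq\sum_ky_ky_{k+1}\,\chi(t-k\alpha).
$$
The mixed terms in $Q_0$ and $Q_1$ have negative coefficients. So the
integral in \eqref{eq_form} is at most $\epsilon\Sigma<0$, and
$\lambda<\Lambda(\alpha)$.
\end{proof}

We put $\Lambda(0)=4$ and $\Lambda(1)=16/9$. Solving a quadratic equation
shows that for $i=0,1$, the map $F_i$ has a finite fixed point if and
only if $\lambda\geq\Lambda(i)$. So the lemma holds for $\alpha=0,1$ too.

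\subsection{Farey neighbours and traces}\label{sub_traces}
Fractions $r=j/k<r'=j'/k'$ in $[0,1]$ are {\em neighbours} if
$j'k-jk'=1$. Their mediant is $r\oplus r'=(j+j')/(k+k')$. Every pair of
neighbours arises from $(0,1)$ by repeatedly replacing one member by the
mediant. Define words by $B_0=0$, $B_1=1$ and
$B_{r\oplus r'}=B_{r'}B_r$. We need the following standard fact
\cite[Chapter~2]{Lot}.
\begin{itemize}
\item[(K5)] If $r<r'$ are neighbours and $r\leq\alpha\leq r'$, then each
sequence \eqref{eq_word} is a concatenation of copies of $B_r$ and
$B_{r'}$. Both occur if $r<\alpha<r'$. For rational $\alpha$, the
sequence is a periodic repetition of $B_\alpha$.
\end{itemize}
(One cuts the sequence into the blocks $0,10$ if $\alpha\leq1/2$, and
into the blocks $10,1$ if $\alpha\geq1/2$. The sequence of blocks is again
of the form \eqref{eq_word}, and one iterates.)

Write $F_r=F_{B_r}$, so that $F_{r\oplus r'}=F_r\circ F_{r'}$. The orbit
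of $0$ under $F_r$ is increasing. If it stays finite, then it stays below
$\lambda$ and converges to a fixed point. So Lemma~\ref{lem_recursion}
gives
\begin{equation}\label{eq_fixed}
\lambda\geq\Lambda(r)\iff F_r(x)\leq x\ \text{ for some }x\in\mR.
\end{equation}
Where they are finite, $F_0$ and $F_1$ are the M\"obius maps of the
matrices
$$
M_0=\begin{bmatrix}-1&\lambda\\-1&\lambda-1\end{bmatrix},\qquad
M_1=\begin{bmatrix}\frac14-\frac4\lambda&4\\[2pt]-\frac4\lambda&4\end{bmatrix}.
$$
These have determinant $1$, and the denominators of the maps are positive
there. Put $M_{r\oplus r'}=M_rM_{r'}$, and let $\tr_r=\tr_r(\lambda)$ be
the trace of $M_r$.

\begin{lemma}\label{lem_trace}
Let $r\in[0,1]$ be rational.
\begin{enumerate}
\item If $F_r(0)<\infty$, then $\lambda\geq\Lambda(r)$ if and only if
$\tr_r\geq2$.
\item If $F_r(F_r(0))<\infty$, then $\tr_r>0$.
\item At $\lambda=\Lambda(r)$ we have $\tr_r=2$, and $F_r$ has a unique
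finite fixed point $\xi_r$.
\item For neighbours $r<r'$,
$$
\tr_r^2+\tr_{r'}^2+\tr_{r\oplus r'}^2-\tr_r\tr_{r'}\tr_{r\oplus r'}
=\Omega(\lambda):=\frac{(16+\lambda)^2}{16\lambda}.
$$
For $16/9\leq\lambda\leq4$, we have
$5/2\leq\sqrt{\Omega(\lambda)}\leq10/3$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $F_r(0)<\infty$. Then $F_r$ is finite exactly on a half line
$(-\infty,x^*)$, and it tends to $\infty$ at $x^*$. The second entry
$\kappa(x)$ of $M_r[\,x\;\;1\,]^\top$ is an affine function which is
positive on this half line and vanishes at $x^*$. By the Cayley--Hamilton
theorem,
$$
\kappa(F_r(x))=\tr_r-1/\kappa(x)\qquad(x<x^*).
$$
This gives (2). It also shows that $F_r(x)\leq x$ if and only if
$\kappa(x)+1/\kappa(x)\leq\tr_r$, and so (1) follows from
\eqref{eq_fixed}. For $\lambda$ near $\Lambda(r)$ the number $F_r(0)$ is
finite. Thus (1) gives $\tr_r=2$ at $\Lambda(r)$, and the fixed point is
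determined by $\kappa(\xi_r)=1$.

When one of $r,r'$ is replaced by the mediant, one of the three traces is
replaced by the product of the other two minus itself. This leaves the
left hand side in (4) unchanged. Its value is computed from
$\tr_0=\lambda-2$, $\tr_1=\frac{17}4-\frac4\lambda$ and
$\tr_{1/2}=4\lambda-\frac{49}4+\frac4\lambda$.
\end{proof}

\subsection{Monotonicity and jumps}

\begin{lemma}\label{lem_monotone}
$\Lambda$ is strictly decreasing on $[0,1]$, and right continuous on
$(0,1)$.
\end{lemma}
\begin{proof}
We claim that for all neighbours $r<r'$,
\begin{equation}\label{eq_induction}
F_{r'}(\xi_r)<\xi_r\quad\text{at }\lambda=\Lambda(r).
\end{equation}
Such an inequality persists for slightly smaller $\lambda$, and so it
implies $\Lambda(r')<\Lambda(r)$ by \eqref{eq_fixed}. For the pair
$(0,1)$ we have $\lambda=4$, $\xi_0=2$ and $F_1(2)=5/4$. Assume
\eqref{eq_induction} for $(r,r')$, and let $m=r\oplus r'$. At
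$\lambda=\Lambda(r)$,
$$
F_m(\xi_r)=F_r(F_{r'}(\xi_r))<F_r(\xi_r)=\xi_r.
$$
This is the claim for $(r,m)$, and so $\Lambda(m)<\Lambda(r)$. At
$\lambda=\Lambda(m)$ we thus have $F_r(x)>x$ for all $x\in\mR$, whence
$\xi_m=F_r(F_{r'}(\xi_m))>F_{r'}(\xi_m)$. This is the claim for $(m,r')$.
It follows that $\Lambda$ is strictly decreasing on the rationals.

Now let $r<\alpha<r'$, where $r,r'$ are neighbours. At
$\lambda=\Lambda(r)$, both $F_r$ and $F_{r'}$ map $[0,\xi_r]$ into
itself. So $\Lambda(\alpha)\leq\Lambda(r)$, by (K5) and
Lemma~\ref{lem_recursion}. If $\lambda<\Lambda(r')$, then both maps
increase every point of $[0,\lambda]$ by at least a fixed positive
amount. Long concatenations then send $0$ to $\infty$, and so
$\Lambda(\alpha)\geq\Lambda(r')$. Strict monotonicity on $[0,1]$ follows.

A word of slope $\alpha$ can be realized at a $t$ for which none of the
finitely many numbers $t+k\alpha$ involved is an integer. So it is also a
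word of every nearby slope. By Lemma~\ref{lem_recursion}, $\Lambda$ is
lower semicontinuous. Being decreasing, it is right continuous.
\end{proof}

\begin{lemma}\label{lem_jump}
If $m\in(0,1)$ is rational, then $\tr_m=\sqrt\Omega\geq5/2$ at
$\lambda=\Lambda(m-)$. In particular, $\Lambda(m-)>\Lambda(m)$.
\end{lemma}
\begin{proof}
Take a neighbour $r_0<m$, and put $r_{k+1}=r_k\oplus m$. Then
$r_k\uparrow m$ and $M_{r_k}=M_{r_0}M_m^k$. Fix $k\geq1$, and let
$\lambda=\Lambda(r_k)$. By Lemma~\ref{lem_trace}(1), we can write
$\tr_m=2\cosh\ell$ with $\ell\geq0$. The numbers $\sigma_j=\tr_{r_j}$
satisfy $\sigma_{j+1}+\sigma_{j-1}=\tr_m\sigma_j$ and $\sigma_k=2$. Hence
$$
\sigma_{k-1}=\frac{2\sinh((k-1)\ell)+\sigma_0\sinh\ell}{\sinh(k\ell)}
=2e^{-\ell}+(\sigma_0-2e^{-k\ell})\frac{\sinh\ell}{\sinh(k\ell)},
$$
the quotients being understood as limits if $\ell=0$. The last quotient
is at most $1/k$, and $\sigma_0$ is bounded independently of $k$. As
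$\sigma_k=2$, Lemma~\ref{lem_trace}(4) for the pair $(r_{k-1},m)$ gives
$$
\Omega-4=(\tr_m-\sigma_{k-1})^2=\big(2\sinh\ell+O(1/k)\big)^2
=\tr_m^2-4+O(1/k).
$$
Now let $k\to\infty$. The last claim follows from
Lemma~\ref{lem_trace}(3).
\end{proof}

\begin{lemma}\label{lem_bound}
For each irrational $\alpha\in(0,1)$, there is a sequence of rationals
$m\downarrow\alpha$ such that $\tr_m\leq6$ at $\lambda=\Lambda(\alpha-)$.
\end{lemma}
\begin{proof}
Consider the successive pairs of neighbours which enclose $\alpha$. Both
members change infinitely often. So infinitely often we meet three
consecutive pairs $(r,r')$, $(r,m)$, $(m',m)$, where $m=r\oplus r'$ and
$m'=r\oplus m$. By (K5), the word $B_{m'}=B_{r'}B_rB_r$ has slope
$\alpha$. At $\lambda=\Lambda(\alpha-)\geq\Lambda(\alpha)$, the numbers
$F_{m'}(0)$ and $F_r(F_r(0))$ are therefore finite. Also
$\lambda<\Lambda(m')<\Lambda(r)$. By Lemma~\ref{lem_trace}, we get
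$0<\tr_r<2$ and $\tr_{m'}<2$. Now use Lemma~\ref{lem_trace}(4) for
$(r,m)$. If $\tr_{m'}\leq0$, it gives $\tr_m^2\leq\Omega$. If
$\tr_{m'}>0$, it gives $(\tr_m-\tr_{m'})^2\leq\Omega$. In either case
$\tr_m\leq2+10/3$.
\end{proof}

\begin{lemma}\label{lem_convex}
For rational $m\in(0,1)$, the trace $\tr_m$ is a convex function of
$\zeta=1/\lambda$ on $(0,1/\Lambda(m)]$.
\end{lemma}
\begin{proof}
The trace is a real Laurent polynomial in $\zeta$, and in this proof we
allow all $\zeta\in\mC\setminus\{0\}$. The M\"obius maps of $M_0$ and
$M_1$ are
$$
x\mapsto1+\frac1{\zeta^{-1}-1-x},\qquad
x\mapsto1+\frac1{16(x^{-1}-\zeta)}.
$$
If $\mathrm{Im}\,\zeta>0$, each of them maps the upper half plane onto a
proper subset of itself. If $\zeta<0$, each maps $(0,\infty)$ onto a
proper subset of itself. In both cases the map of $M_m$ is not an
involution, and so $\tr_m\neq0$. Thus all zeros of $\tr_m$ are positive.

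Moreover, $\tr_m\geq2$ on $(0,1/\Lambda(m)]$. For $\lambda\leq16$ this is
Lemma~\ref{lem_trace}(1). For $\lambda>16$, both maps send $[0,2]$ into
itself with positive denominators, and so $M_m$ has a positive
eigenvalue. Hence $\tr_m=C\zeta^{-k}\prod_j(\zeta_j-\zeta)$, with $C>0$,
$k\geq0$ and $\zeta_j>1/\Lambda(m)$. A product of positive nonincreasing
convex functions is convex.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_stair}]
By Lemmas~\ref{lem_monotone} and \ref{lem_jump}, it remains to prove
continuity at the irrationals and the claim about the range. Let
$\rho=1/\Lambda$, which is increasing. Let $\alpha$ be irrational, and
let $m$ be as in Lemma~\ref{lem_bound}. At the three points
$\zeta=\rho(\alpha-)$, $\rho(m-)$, $\rho(m)$, the trace $\tr_m$ is
respectively at most $6$, at least $5/2$, and equal to $2$. By
Lemma~\ref{lem_convex},
\begin{equation}\label{eq_porous}
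\rho(m)-\rho(m-)\geq\tfrac18\big(\rho(m)-\rho(\alpha-)\big).
\end{equation}
The jumps of $\rho$ are summable, and so the left hand side tends to $0$
as $m\downarrow\alpha$. Hence $\rho$ is continuous at $\alpha$.

The intervals $(\rho(m-),\rho(m))$ miss the range of $\rho$, which is a
Borel set. So \eqref{eq_porous} shows that $\rho(\alpha)$ is not a point
of density of the range. This applies to all but countably many points of
the range. By Lebesgue's density theorem, the range of $\rho$ has measure
zero, and hence so does that of $\Lambda$.
\end{proof}

\section{Attainment of the gap-metric and the stability margin}
\label{sec_proofs}

The reductions to the Nehari problem below are the usual ones; compare
\cite{Geo,GeoSmi}.

\begin{proof}[Proof of Theorem~\ref{thm_main}]
$\underline{1}^\circ$ Consider problem (G), and let $f,g$ be as in
Subsection~\ref{sub_plants}. Since $\|g\|_\infty^2=d_\nu(p_1,p_2)^2<a$,
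(K4) gives an $h\in\inv\calA_+$ with $|h|^2=a-|g|^2$. Put $\varphi=f/h$.
If the plants are atomic, we take $h$, and hence $\varphi$, atomic. On
$i\mR$ we have $|G_1-G_2q|^2=|f-q|^2+|g|^2$. So for $q\in H^\infty$,
\begin{equation}\label{eq_reduction}
\|G_1-G_2q\|_\infty\leq d_g(p_1,p_2)\iff\|\varphi-q/h\|_\infty\leq1.
\end{equation}
The operator $A$ vanishes on $\calG_1^\perp$, and $\|A\|=a>0$. By
\eqref{eq_angle} and the identity $H_f=H_\varphi T_h$, the restriction of
$aI-A$ to $\calG_1$ is unitarily equivalent to
$$
T_{|h|^2}-\Gamma_f=T_h^*(I-\Gamma_\varphi)T_h.
$$
As $T_h$ is invertible, $I-\Gamma_\varphi$ is nonnegative and not
invertible, that is, $\|H_\varphi\|=1$.

The spectrum of a nonnegative operator accumulates at $0$ if and only if
its range is not closed. This property is unaffected by multiplication by
invertible operators. So $a$ is an accumulation point of $\spec A$ if and
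only if $1$ is an accumulation point of $\spec\Gamma_\varphi$. The same
argument, in a faithful representation of the Calkin algebra, applies to
the essential spectra.

All three claims now follow from \eqref{eq_reduction} and
Proposition~\ref{prop_best}, once we check that an optimal $q\in\calA_+$
is invertible. For this we argue as in \cite{Sas}. We have
$\|1-\overline fq\|_\infty\leq\|G_1-G_2q\|_\infty<1$, and so
$\overline fq\in\inv\calA$ has index $(0,0)$. Also $W(f)=(0,0)$, because
$d_\nu(p_1,p_2)<1$. Thus $q\in\inv\calA$ and $W(q)=(0,0)$, that is,
$q\in\inv\calA_+$.

\smallskip\noindent
$\underline{2}^\circ$ Consider problem (M). Fix
$X_0\in\calA_+^{1\times2}$ with $X_0G=1$, and put
$\varphi=X_0\widetilde G^*$. If $G$ is atomic, we first replace $X_0$ by
its atomic part. The matrix with rows $X_0$ and $\widetilde G$ has
determinant $1$. So the left inverses of $G$ are the rows
$X=X_0-q\widetilde G$, whether one works over $\calA_+$ or over the ring
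of all Laplace transforms of measures. On $i\mR$ we have
$|X|^2=1+|\varphi-q|^2$. By Proposition~\ref{prop_generic}(1),
$\mu_{\rm opt}(p)^{-2}=1+\|H_\varphi\|^2$, and $X$ is optimal exactly
when $q$ is a best approximant of $\varphi$.

We have $A=T_{G^\top}T_{G^\top}^*$, and $T_{G^\top}$ is onto. So for
$x\in H^2$, the number $\langle A^{-1}x,x\rangle$ is the least value of
$\|Y\|^2$ over the solutions $Y\in H^2(\mC^2)$ of $G^\top Y=x$. These
solutions are $Y=X_0^\top x-\widetilde G^\top x'$ with $x'\in H^2$, and
$\|Y\|^2=\|x\|^2+\|\varphi x-x'\|^2$. Therefore
\begin{equation}\label{eq_corona}
A=(I+\Gamma_\varphi)^{-1},\qquad a=(1+\|H_\varphi\|^2)^{-1},
\end{equation}
and Proposition~\ref{prop_best} completes the proof.
\end{proof}

For the examples we use a standard Perron--Frobenius argument.

\begin{lemma}\label{lem_perron}
Let $K$ be a bounded nonnegative self-adjoint operator on $L^2$ of an
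interval, which maps nonnegative functions to nonnegative functions.
Suppose that every nonnegative eigenfunction for $\|K\|$ is positive a.e.
Then $\dim\ker(\|K\|I-K)\leq1$.
\end{lemma}
\begin{proof}
Let $y$ be a real eigenfunction for $\|K\|$. As
$\langle K|y|,|y|\rangle\geq\langle Ky,y\rangle$, the functions $|y|$ and
$|y|\pm y$ lie in the eigenspace too. So $y>0$ a.e. or $y<0$ a.e. Two
such functions cannot be orthogonal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_stair}]
Let $D_0=4-z_2-z$ and $D=4-z_2-zz_2-z^2$. By the Neumann series, both
have atomic inverses in $\calA_+$. On $i\mR$ we have
$\theta=z\overline{D_0}/D_0$ and $\eta=z^2\overline D/D$, and so
$|\theta|=|\eta|=1$ there. The identities $D=(1+z)D_0-3z$ and
$\eta D=(1+z)\theta D_0-3z$ give $(\theta-\eta)D=3z(1-\theta)$. Thus
$$
n:=\frac{\theta+\eta}2\quad\text{and}\quad
d:=\frac{\theta-\eta}{2z}=\frac{3(1-\theta)}{2D}\neq0
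$$
are atomic elements of $\calA_+$. They satisfy $|n|^2+|d|^2=1$ and
$n+(z+\frac23D)d=1$. So $p_\alpha=nd^{-1}$ is a normalized coprime
factorization.

(1) Take $G_1=[\,n\;\;d\,]^\top$ and $G_2=[\,z\;\;1\,]^\top/\sqrt2$. Then
$$
f=G_2^*G_1=\frac{\overline z\theta}{\sqrt2}
=\frac{\overline{D_0}}{\sqrt2\,D_0}.
$$
So $W(f)=(0,0)$ and $|g|\equiv1/\sqrt2$, which gives the value of
$d_\nu$. Also $T_f$ is invertible. By \eqref{eq_angle}, and the same
formula with the plants interchanged, both directed gaps are less than
$1$. Moreover, $A|_{\calG_1}$ is unitarily equivalent to
$\frac12(I+\Gamma_{\overline z\theta})$.

In the time domain, $\|H_{\overline z\theta}x\|$ is the norm of the
restriction of $\theta x$ to $(0,1)$. On $L^2(0,1)$, the function $z$
acts as zero, and so $\theta$ acts as $-\Theta_\alpha$. Hence
\begin{equation}\label{eq_delta}
\Gamma_{\overline z\theta}=\Theta_\alpha^*\Theta_\alpha\oplus0,\qquad
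\delta(\alpha)^2=\frac12+\frac{\Lambda(\alpha)}{32}>\frac12.
\end{equation}

(2) By \eqref{eq_delta}, $\delta$ has all the properties listed in
Proposition~\ref{prop_stair}. The interval
$[\delta(\alpha'),\delta(\alpha)]$ is therefore, up to a null set, the
disjoint union of the intervals $(\delta(r),\delta(r-))$ with
$r\in\mQ\cap(\alpha,\alpha']$.

(3) Let $\alpha=j/k$. On $L^2(0,1)=\mC^k\otimes L^2(0,1/k)$, the operator
$\Theta_\alpha$ is a matrix tensored with the identity. So $\spec A$ is
finite, and Theorem~\ref{thm_main}(1) applies.

Let $\alpha$ be irrational, and put $K=\Theta_\alpha^*\Theta_\alpha$. The
Neumann series shows that for $y\geq0$,
$$
(Ky)(t)\geq\tfrac1{64}\big((S_\alpha+S_{1-\alpha}^*)y\big)(t)
=\tfrac1{64}\,y(t-\alpha\bmod1).
$$
So the set where a nonnegative eigenfunction for $\|K\|$ is positive is
invariant under an irrational rotation, and it has full measure. By
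Lemma~\ref{lem_perron}, $\|K\|$ has multiplicity at most one. But by
Lemma~\ref{lem_spec}, every isolated point of
$\spec\Gamma_{\overline z\theta}$ has infinite multiplicity. Thus $a$ is
not isolated in $\spec A$, and Theorem~\ref{thm_main}(3) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_margin}]
(1) Let $b_\tau=(2e_\tau-1)/(2-e_\tau)$, which is an atomic inner
function. Then $p=nd^{-1}$ with $n=b_1/\sqrt2$ and $d=b_\tau/\sqrt2$. As
$\tau\neq1$, the numbers $|e^{-s}|$ and $|e^{-\tau s}|$ cannot both be
close to $1/2$. So $\inf_{\mathrm{Re}\,s\geq0}(|n|+|d|)>0$, which is
equivalent to coprimeness over $\calA_+$ \cite{CalDes}.

We have $K:=I-A=\frac12(\Pi_1+\Pi_\tau)$, where
$\Pi_\tau=I-T_{b_\tau}T_{b_\tau}^*$ is the projection onto the functions
$y\in L^2(0,\infty)$ with $y(t+\tau)=y(t)/2$. Explicitly,
$$
(\Pi_\tau y)(t+j\tau)=\frac34\sum_{k\geq0}2^{-j-k}y(t+k\tau)
\qquad(0<t<\tau,\ j\geq0).
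$$
If $\tau$ is rational, then $K$ is an operator of finite rank tensored
with the identity, and $\spec A$ is finite. Let $\tau$ be irrational. The
set where a nonnegative eigenfunction for $\|K\|$ is positive is
invariant, within $(0,\infty)$, under the translations by $\pm1$ and
$\pm\tau$. So it has full measure, and $\|K\|$ has multiplicity at most
one by Lemma~\ref{lem_perron}. By \eqref{eq_corona} and
Lemma~\ref{lem_spec}, the point $a=1-\|K\|$ is not isolated in $\spec A$.
Theorem~\ref{thm_main}(3) now gives both implications.

(2) and (3). Given $p$, let $X_0$ and $\varphi$ be as in part
$\underline{2}^\circ$ of the proof of Theorem~\ref{thm_main}. Let $M$ be
the matrix with rows $X_0$ and $\widetilde G$. Then $\det M=1$ and
$$
MM^*=\Psi(\varphi):=
\begin{bmatrix}1+|\varphi|^2&\varphi\\ \overline\varphi&1\end{bmatrix}.
$$
By Proposition~\ref{prop_generic} and Baire's theorem, we can choose
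$\varphi_k\to\varphi$ in $\calA$, with $\varphi_k$ atomic and outside
$\mathcal E$ for (2), and with $\varphi_k\in\mathcal E$ for (3).

Consider the map $Y\mapsto YY^*$ from $\calA_+^{2\times2}$ to the
Hermitian elements of $\calA^{2\times2}$. Its derivative at $I$ is
$Y\mapsto Y+Y^*$, which has a bounded right inverse. The same is true
within the atomic matrices. By the implicit function theorem, for large
$k$ there are $Y_k\to I$ in $\calA_+^{2\times2}$, atomic in the case (2),
such that
$$
Y_kY_k^*=M^{-1}\Psi(\varphi_k)(M^*)^{-1}.
$$
The function $\det Y_k$ is unimodular and invertible in $\calA_+$, hence
constant. Multiplying $Y_k$ by unimodular constants which tend to $1$, we
arrange that $\det Y_k=1$.

Now $MY_k$ has determinant $1$, and $(MY_k)(MY_k)^*=\Psi(\varphi_k)$. So
for large $k$ its second row is $\widetilde G_k$ for a plant
$p_k\in\mS(\calA_+)$, its first row is a left inverse of $G_k$, and the
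associated symbol is $\varphi_k$. Thus $p_k$ has an optimal controller if
and only if $\varphi_k\in\mathcal E$. Finally, $G_k\to G$ uniformly, and
so $d_g(p_k,p)\to0$.
\end{proof}

Three cases remain open. For plants which are not atomic,
Theorem~\ref{thm_main} says nothing when $a$ is an isolated point of
$\ess A$ at which eigenvalues of $A$ accumulate. Problem (G) excludes the
pairs with $d_\nu=d_g$, for which the weight $h$ in \eqref{eq_reduction}
is no longer invertible, and the pairs with $d_g=1$. Lastly, for plants
with several inputs and outputs, best approximants need not be unique,
and uniqueness is what yields almost periodicity in the proof of
Proposition~\ref{prop_best}.

\end{document}
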